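\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newcommand{\one}{\mathbf{1}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\tr}{\operatorname{tr}}

\title{A Short Proof of Interlacing for Random Tournament Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sosoe and Smilansky showed that, near any prescribed bulk index and with probability tending to one, the eigenvalues of a uniformly random tournament matrix lie close to the line $\Re z=-1/2$ and interlace with those of its anti-symmetric part. We give a short proof of their theorem which uses no universality result and no Dyson Brownian motion, and does not assume the local semicircle law. The proof applies to any prescribed gap, including those at the edge, and gives an explicit error probability.
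\end{abstract}

\section{Introduction}

This note concerns the eigenvalues of a uniformly random \emph{tournament matrix} $D$ of size $N$. The entries of $D$ above the diagonal are independent and uniform on $\{0,1\}$, the diagonal is zero, and $D_{jk}+D_{kj}=1$ for $j\ne k$. Let $\one=(1,\dots,1)^\intercal$. The matrix $M=i(D-D^\intercal)$ is Hermitian, and
\begin{equation}\label{eq:model}
i(2D+I)=M+i\one\one^\intercal .
\end{equation}
We write $\lambda_1\le\dots\le\lambda_N$ for the eigenvalues of $M$, and $\rho(D)$ for the spectral radius of $D$.

The rank-one term in \eqref{eq:model} is anti-Hermitian, so Weyl's interlacing theorem does not apply. The main result of P.~Sosoe and U.~Smilansky \cite[Theorem 2]{SS} is that interlacing still holds locally, with probability tending to one. We prove it in the following form.

\begin{theorem}\label{thm}
There is an absolute constant $C$ such that the following holds for all sufficiently large $N$, odd or even.
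\begin{enumerate}
\item The number $\rho(D)$ is an eigenvalue of $D$, and
\[
|\rho(D)-(N-1)/2|\le\sqrt{2N\log N}
\]
with probability at least $1-2N^{-3}$. In particular, $2\rho(D)/(N-1)\to1$ almost surely.
\item For each $1\le k\le N-1$, with probability at least $1-CN^{-1/2}\log^3N$, the matrix $D$ has an eigenvalue $s_k$ with
\[
\frac{\lambda_k}{2}<\Im s_k<\frac{\lambda_{k+1}}{2},
\qquad
0<\Re s_k+\frac12\le\frac{C\log^2N}{N}.
\]
\end{enumerate}
\end{theorem}

By a union bound, the conclusion of Part (2) holds simultaneously for any $n$ prescribed indices with probability $1-o(1)$, provided $n=o(\sqrt N/\log^3N)$. The statement in \cite{SS} is the case of a fixed number of consecutive bulk indices, with error $O(N^{-1+\epsilon})$ in the real part. That paper also contains a separate theorem on sine kernel statistics for $M$, which we neither use nor reprove.

We keep the starting point of \cite{SS}, which is to solve the perturbation equation $F(z)=i$, where $F(z)=\one^\intercal(M-z)^{-1}\one$, by Rouch\'e's theorem near a real zero $\mu$ of $F$. In \cite{SS}, this step rests on two-sided estimates for the gaps of $M$ and for the overlaps of its eigenvectors with $\one$. These come from the local semicircle law, isotropic delocalization, and anti-symmetric versions of gap universality \cite{EY} and of the eigenvector moment flow \cite{BY}. Three observations make all four inputs unnecessary.
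\begin{itemize}
\item The Taylor remainder of $F$ at $\mu$ is controlled by the slope $F'(\mu)$ and the two neighboring overlaps. About the gap, we need to know only that it is nonzero.
\item The law of $M$ is invariant under conjugation by diagonal sign matrices. Overlaps with $\one$ are therefore distributed as weighted sums of independent signs, to which the Berry--Esseen theorem applies.
\item The remaining estimates follow from Schur's formula at a single point $z=x+i\eta$ above each energy $x$. We choose $\eta$ \emph{depending on $M$}, so that $\eta\,\Im\tr(M-z)^{-1}$ is a fixed multiple of $\log^2N$. No comparison with the semicircle distribution is needed.
\end{itemize}

We know of no proof of the theorem other than that of \cite{SS}. The closest later works are those of S.~O'Rourke and P.~M.~Wood \cite{OW} and of G.~Dubach and L.~Erd\H{o}s \cite{DE} on non-Hermitian low-rank perturbations of Wigner matrices. In our normalization, their bounds place the non-outlying eigenvalues within $N^{-1/2+\epsilon}$ of the real axis at best, a scale too coarse to resolve a bulk gap.

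Several of our tools are borrowed. The combination of Schur's formula with concentration of quadratic forms, and its use for delocalization, follow L.~Erd\H{o}s, B.~Schlein and H.-T.~Yau \cite{ESY}. Our choice of $\eta$ is a random version of the smallest scale in such local laws. The argument with minors that excludes a double eigenvalue is adapted from H.~Nguyen, T.~Tao and V.~Vu \cite[Section 4]{NTV}. Using a symmetry of the ensemble to randomize a fixed vector is also a known device: see \cite[Section 8]{BKY} and \cite{HK} for permutations, and \cite{OT} for rotations and for overlaps with an independent random vector.

\subsection{Organization of the paper}
Section \ref{sec:model} records two properties of $M$ and the standard inequalities we quote. Part (1) of Theorem \ref{thm} is proved in Section \ref{sec:one}. In Section \ref{sec:two} we deduce Part (2) from two propositions, which are proved in Sections \ref{sec:res} and \ref{sec:anti}. Section \ref{sec:all}, which is not needed for Theorem \ref{thm}, extends the upper bound on the real part to all eigenvalues other than $\rho(D)$.

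\section{The anti-symmetric sign model}\label{sec:model}

Throughout, $N$ is sufficiently large, and $C,c$ are positive absolute constants which may change from line to line. A \emph{random sign vector} $\sigma$ has independent entries, uniform on $\{\pm1\}$.

\subsection{Two sources of independent signs}

\emph{Minors.} Let $M^{(j)}$ be $M$ with row and column $j$ deleted, and let $h_j$ be column $j$ of $M$ with its diagonal entry deleted. Then $M^{(j)}$ follows our model in dimension $N-1$, and $h_j/i$ is a random sign vector independent of $M^{(j)}$.

\emph{Switching.} Let $\sigma$ be a random sign vector independent of $M$, and let $\Sigma=\operatorname{diag}(\sigma)$. The matrix $\Sigma M\Sigma$ has the same law and the same eigenvalues as $M$, and $\Sigma\one=\sigma$. Write $G(z)=(M-z)^{-1}$, and let $P_k$ be the orthogonal projection onto $\ker(M-\lambda_k)$. For $\Im z>0$ we obtain the equalities in law
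\begin{equation}\label{eq:switch}
\big(\one^\intercal G(z)\one,\ \tr G(z)\big)\overset{d}{=}\big(\sigma^\intercal G(z)\sigma,\ \tr G(z)\big),
\qquad
\|P_k\one\|\overset{d}{=}\|P_k\sigma\|.
\end{equation}

\subsection{Standard inequalities}

Part (2) uses three quoted estimates. The first is the Hanson--Wright inequality \cite[Theorem 1.1]{RV}, applied to real and imaginary parts: for a deterministic complex matrix $A$ and $t\ge1$,
\begin{equation}\label{eq:HW}
\PP\big(|\sigma^\intercal A\sigma-\tr A|>t\|A\|_{\mathrm{HS}}\big)\le4e^{-ct}.
\end{equation}

The second is the Berry--Esseen theorem \cite[Section XVI.5]{F}. For a real unit vector $b$, the distribution function of $b^\intercal\sigma$ is within $C\sum_j|b_j|^3\le C\|b\|_\infty$ of the standard normal one. A complex unit vector $v$ has real or imaginary part of norm at least $1/\sqrt2$, so
\begin{equation}\label{eq:BE}
\PP(|v^*\sigma|\le t)\le C(t+\|v\|_\infty),\qquad t\ge0.
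\end{equation}

The third is the elementary norm bound for a matrix with independent, centered, bounded entries \cite[Theorem 4.4.5]{V}. Applied to the upper triangular part of $M/i$, it gives
\begin{equation}\label{eq:norm}
\PP(\|M\|>C\sqrt N)\le2e^{-N}.
\end{equation}

\section{Proof of Theorem \ref{thm}, Part (1)}\label{sec:one}

The spectral radius of a nonnegative matrix is an eigenvalue, and lies between the smallest and largest row sums \cite[Chapter 8]{HJ}. Each row sum of $D$ is binomial with parameters $N-1$ and $1/2$. By Hoeffding's inequality, it differs from $(N-1)/2$ by more than $\sqrt{2N\log N}$ with probability at most $2N^{-4}$. A union bound over the rows gives the estimate, and the Borel--Cantelli lemma gives almost sure convergence. \qed

\section{Proof of Theorem \ref{thm}, Part (2)}\label{sec:two}

Put $w(\lambda_k)=\|P_k\one\|^2$. With $\lambda$ ranging over the distinct eigenvalues of $M$,
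\begin{equation}\label{eq:F}
F(z)=\one^\intercal G(z)\one=\sum_\lambda\frac{w(\lambda)}{\lambda-z}.
\end{equation}

\subsection{Estimates on slopes, overlaps and gaps}

\begin{proposition}\label{prop:res}
With probability at least $1-N^{-2}$, both of the following hold.
\begin{enumerate}
\item[(a)] If $\mu\in(\lambda_1,\lambda_N)$ is not an eigenvalue of $M$ and $F(\mu)=0$, then $F'(\mu)\ge cN/\log^2N$.
\item[(b)] Every unit eigenvector $v$ of $M$ satisfies $\|v\|_\infty\le CN^{-1/2}\log N$.
\end{enumerate}
\end{proposition}

\begin{proposition}\label{prop:anti}
For $1\le k\le N$ and $t\ge0$,
\begin{equation}\label{eq:overlap}
\PP(\|P_k\one\|\le t)\le C(t+N^{-1/2}\log N).
\end{equation}
For $1\le k\le N-1$,
\begin{equation}\label{eq:simple}
\PP(\lambda_k=\lambda_{k+1})\le CN^{-1/2}\log^3N.
\end{equation}
\end{proposition}

\subsection{Locating the eigenvalue}

Assume the two propositions, fix $k$, and take $t=N^{-1/2}\log^2N$. Outside an event of probability at most $CN^{-1/2}\log^3N$, Proposition \ref{prop:res}(a) holds, $\lambda_k<\lambda_{k+1}$, and
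\[
w(\lambda_k),\ w(\lambda_{k+1})\ge N^{-1}\log^4N.
\]
Then $F$ increases from $-\infty$ to $+\infty$ on $(\lambda_k,\lambda_{k+1})$, so it has a zero $\mu$ there. Set
\[
a=F'(\mu)=\sum_\lambda\frac{w(\lambda)}{(\lambda-\mu)^2},\qquad
d=\min\{\mu-\lambda_k,\ \lambda_{k+1}-\mu\},\qquad r=\frac2a.
\]
Keeping only the eigenvalue nearest to $\mu$ in the sum gives $ad^2\ge N^{-1}\log^4N$. Since $a\ge cN/\log^2N$, we get $(ad)^2\ge c\log^2N>36$, that is, $d>3r$.

Thus $F$ is holomorphic near the disk $|z-\mu|\le r$. On the boundary of this disk,
\[
|F(z)-a(z-\mu)|
=\left|\sum_\lambda\frac{w(\lambda)}{(\lambda-\mu)^2}\,\frac{(z-\mu)^2}{\lambda-z}\right|
\le\frac{ar^2}{d-r}<1\le|a(z-\mu)-i|.
\]
The function $a(z-\mu)-i$ vanishes at the interior point $\mu+i/a$. By Rouch\'e's theorem, $F(\zeta)=i$ for some $\zeta$ with $|\zeta-\mu|<r$. By \eqref{eq:F}, $\Im F(\zeta)$ has the sign of $\Im\zeta$. Hence
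\[
\lambda_k<\Re\zeta<\lambda_{k+1},\qquad 0<\Im\zeta<r\le CN^{-1}\log^2N.
\]
Finally,
\[
(M+i\one\one^\intercal-\zeta)\,G(\zeta)\one=(1+iF(\zeta))\one=0,
\]
so $(-i\zeta-1)/2$ is an eigenvalue of $D$ by \eqref{eq:model}. As $D$ is real, so is its complex conjugate
\[
s_k=-\frac12+\frac{\Im\zeta}{2}+i\,\frac{\Re\zeta}{2}.
\]
This proves Part (2). \qed

\section{Proof of Proposition \ref{prop:res}}\label{sec:res}

For $z=x+i\eta$ with $\eta>0$, let
\[
T(z)=\tr G(z),\qquad
L(z)=\eta\,\Im T(z)=\sum_{k=1}^N\frac{\eta^2}{(\lambda_k-x)^2+\eta^2}.
\]
The quantity $L$ is a smoothed count of the eigenvalues within $\eta$ of $x$. To treat $F$ together with the columns of $M$, put $M^{(0)}=M$ and $h_0=\one$, and define
\[
G^{(j)}(z)=(M^{(j)}-z)^{-1},\qquad q_j(z)=h_j^*G^{(j)}(z)h_j,\qquad 0\le j\le N.
\]
Then $q_0=F$, while for $j\ge1$ Schur's formula reads
\begin{equation}\label{eq:schur}
G_{jj}(z)=\frac{\det(M^{(j)}-z)}{\det(M-z)}=-\frac1{z+q_j(z)}.
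\end{equation}
We work in the rectangle $Q=\{x+i\eta:\ |x|\le N,\ N^{-1/2}\le\eta\le N\}$.

\begin{lemma}\label{lem:conc}
Let $\ell=C_0\log^2N$, where $C_0$ is a sufficiently large absolute constant. There is an event $\Omega$ of probability at least $1-N^{-2}$ on which $\|M\|\le C\sqrt N$ and
\begin{equation}\label{eq:conc}
|q_j(z)-T(z)|\le\tfrac13\Im T(z)
\end{equation}
for all $0\le j\le N$ and all $z\in Q$ with $L(z)\ge\ell$.
\end{lemma}

\begin{proof}
The spectral theorem gives $|q_j'|\le\Im q_j/\eta$. Taking logarithmic derivatives in \eqref{eq:schur}, we find for $j\ge1$ that
\[
|\tr G^{(j)}-T|=\frac{|1+q_j'|}{|z+q_j|}\le\frac1\eta.
\]
For $j=0$ the left side is zero. In either case,
\[
\eta^2\|G^{(j)}\|_{\mathrm{HS}}^2=\eta\,\Im\tr G^{(j)}\le1+L.
\]
Fix $j$ and $z$, and apply \eqref{eq:HW} with $t=C\log N$, conditionally on $M^{(j)}$. When $j=0$, first replace $\one$ by $\sigma$ using \eqref{eq:switch}. With probability at least $1-N^{-10}$, we obtain
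\begin{equation}\label{eq:raw}
\eta\,|q_j-T|\le C\sqrt{1+L}\,\log N.
\end{equation}

We have $|q_j|,|T|\le N/\eta$ and $|q_j'|,|T'|\le N/\eta^2$, so $\eta(q_j-T)$ and $L$ are $CN^{3/2}$-Lipschitz on $Q$. Take a union bound over $j$ and over an $N^{-2}$-net of $Q$ with at most $CN^6$ points. After increasing $C$, \eqref{eq:raw} holds for all $j$ and all $z\in Q$ with probability at least $1-CN^{-3}$. If $C_0$ is large, its right side is at most $L/3$ whenever $L\ge\ell$, which gives \eqref{eq:conc}. The bound on $\|M\|$ is \eqref{eq:norm}.
\end{proof}

The rest of this section is deterministic, and takes place on $\Omega$.

\begin{lemma}[Choice of the height]\label{lem:height}
For every real $x$ with $|x|\le\|M\|$, there is a point $z=x+i\eta\in Q$ with $L(z)=\ell$ and $|T(z)|\ge c\sqrt N$.
\end{lemma}

\begin{proof}
At any $z\in Q$ with $L(z)\ge\ell$, \eqref{eq:conc} gives $|z+q_j|\ge\Im q_j\ge\frac23\Im T$. So by \eqref{eq:schur},
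\[
|(z+T)G_{jj}+1|=\frac{|q_j-T|}{|z+q_j|}\le\frac12.
\]
Summing over $1\le j\le N$, we find that at any such point
\begin{equation}\label{eq:self}
N/2\le|T|\,|z+T|\le3N/2.
\end{equation}

At $\eta=N^{-1/2}$ we must have $L<\ell$. Otherwise \eqref{eq:self} would give $(\Im T)^2\le3N/2$, and so $\ell\le L\le\sqrt{3/2}$. At $\eta=\|M\|\in[1,N]$, each term in the sum defining $L$ is at least $1/5$, so $L\ge N/5>\ell$. Hence $L=\ell$ at some intermediate height. There $|z|\le2\|M\|\le C\sqrt N$, and \eqref{eq:self} gives $|T|(|T|+C\sqrt N)\ge N/2$. Therefore $|T|\ge c\sqrt N$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:res}]
(a) Take $z=\mu+i\eta$ from Lemma \ref{lem:height}. By \eqref{eq:conc} with $j=0$,
\begin{equation}\label{eq:Fbounds}
|F(z)|\ge c\sqrt N,\qquad \eta\,\Im F(z)\le\tfrac43\ell.
\end{equation}
Since $F(\mu)=0$, the Cauchy--Schwarz inequality gives the following case of Julia's lemma:
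\[
|F(z)|^2=\eta^2\left|\sum_\lambda\frac{w(\lambda)}{(\lambda-\mu)(\lambda-z)}\right|^2
\le F'(\mu)\sum_\lambda\frac{\eta^2w(\lambda)}{|\lambda-z|^2}
=F'(\mu)\,\eta\,\Im F(z).
\]
Thus $F'(\mu)\ge cN/\ell$.

(b) Let $Mv=\lambda v$, and take $z=\lambda+i\eta$ from Lemma \ref{lem:height}. By \eqref{eq:conc}, the ratios $\Im(z+q_j)/\Im(z+T)$ and $|z+q_j|/|z+T|$ lie in $[2/3,4/3]$. The $N$ positive numbers
\[
\Im G_{jj}=\frac{\Im(z+q_j)}{|z+q_j|^2}
\]
are therefore within a factor $8$ of one another. Their sum is $\Im T$, so each is at most $8\,\Im T/N$. By the spectral theorem, $|v_j|^2\le\eta\,\Im G_{jj}\le8\ell/N$.
\end{proof}

\section{Proof of Proposition \ref{prop:anti}}\label{sec:anti}

\noindent\emph{Anti-concentration of overlaps.}
Choose a unit eigenvector $v$ for $\lambda_k$ as a function of $M$, and let $\sigma$ be an independent random sign vector. Then $\|P_k\sigma\|\ge|v^*\sigma|$. Conditioning on $M$ and using \eqref{eq:BE} with Proposition \ref{prop:res}(b), we get
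\begin{equation}\label{eq:ball}
\PP(\|P_k\sigma\|\le t)\le C(t+N^{-1/2}\log N).
\end{equation}
By \eqref{eq:switch}, this is \eqref{eq:overlap}.

\medskip
\noindent\emph{The gap is nonzero.}
For $1\le j\le N$, let $P_k^{(j)}$ be the orthogonal projection onto the eigenspace of $M^{(j)}$ for its $k$th smallest eigenvalue, counted with multiplicity. Let $X$ be the number of $j$ with $P_k^{(j)}h_j=0$. Applying \eqref{eq:ball} in dimension $N-1$ with $t=0$ gives
\[
\mathbf{E}X\le C\sqrt N\log N.
\]
Suppose that $\lambda_k=\lambda_{k+1}=\lambda$, and let $v$ be a unit eigenvector for $\lambda$. By Cauchy interlacing, $\lambda$ is the $k$th smallest eigenvalue of every $M^{(j)}$. If $v^{(j)}$ denotes $v$ with entry $j$ deleted, the eigenvalue equation gives
\[
(M^{(j)}-\lambda)v^{(j)}+v_jh_j=0.
\]
Applying $P_k^{(j)}$, we find $v_jP_k^{(j)}h_j=0$. So $v$ has at most $X$ nonzero entries, and $1\le X\|v\|_\infty^2$. By Proposition \ref{prop:res}(b) and Markov's inequality,
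\[
\PP(\lambda_k=\lambda_{k+1})\le N^{-2}+\PP(X\ge cN/\log^2N)\le CN^{-1/2}\log^3N.
\]
This is \eqref{eq:simple}, and the proof of Theorem \ref{thm} is complete. \qed

\section{The remaining eigenvalues}\label{sec:all}

The estimates of Section \ref{sec:res} also control all the real parts at once, with no reference to a labeling. The lower bound below is deterministic and classical \cite{BG}.

\begin{proposition}
For sufficiently large $N$, with probability at least $1-2N^{-2}$, every eigenvalue $s\ne\rho(D)$ of $D$ satisfies $0\le\Re s+1/2\le CN^{-1}\log^2N$.
\end{proposition}

\begin{proof}
We work on the intersection of $\Omega$ with the event in Theorem \ref{thm}(1). For an eigenvalue $s$ of $D$ with unit eigenvector $u$, write $\zeta=i(2s+1)=x+iy$. By \eqref{eq:model},
\[
|x|=|u^*Mu|\le\|M\|,\qquad y=2\Re s+1=|\one^\intercal u|^2\ge0.
\]
The values of $y$ over all eigenvalues sum to $\tr(2D+I)=N$. So $y\le C\sqrt{N\log N}$ when $s\ne\rho(D)$, by Part (1).

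Let $s\neq\rho(D)$, and assume $y>0$, as we may. Then $u=-i(\one^\intercal u)G(\zeta)\one$, which gives $F(\zeta)=i$. Take $z=x+i\eta$ from Lemma \ref{lem:height}; it satisfies \eqref{eq:Fbounds}. If $y\ge\eta$, then $\zeta\in Q$ and $L(\zeta)\ge\ell$, because $L$ increases with the height. In that case \eqref{eq:conc} gives $|T(\zeta)|\le3/2$, which contradicts \eqref{eq:self} since $|\zeta|=o(N)$. Hence $y<\eta$ and $|z-\zeta|\le\eta$. By Cauchy--Schwarz,
\[
cN\le|F(z)-F(\zeta)|^2\le\eta^2\,\frac{\Im F(z)}{\eta}\,\frac{\Im F(\zeta)}{y}\le\frac{4\ell}{3y},
\]
so $y\le C\ell/N$.
\end{proof}

\end{document}
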